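\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\hd}{\widehat{\bd}_n}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Exact Exponents of Expected and High-Dimensional Error Rates in Dependent Bayesian Multiple Testing Under Possible Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
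\maketitle

\begin{abstract}
Chandra and Bhattacharya proved that their non-marginal Bayesian multiple testing procedure is consistent under dependence and misspecification, and that its posterior FDR and FNR decay almost surely at Kullback--Leibler rates. Rates for the expected error measures, and exact rates for a growing number of hypotheses, were left open. We obtain both. Under large deviation conditions on the log-likelihood we find the exact exponent of every moment of each error measure. It is governed by a divergence $J_s$ which tends to the Kullback--Leibler rate as the order $s$ of the moment tends to zero. No procedure has a better exponent for the total error. For exponentially many hypotheses, arising from independent units coupled by a dependent prior, we find the exact almost sure rates and two sharp thresholds for consistency. Between the thresholds, consistency depends on the choice of groups. Under the original assumptions we also find the sharp exponential range of admissible penalizing constants. We verify our conditions for variable selection with autoregressive responses, and give closed forms when the autocorrelation is ignored.
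\\[2mm]
{\bf MSC 2020 subject classifications:} Primary 62F05, 62F15; secondary 60F10, 62J15.
\\[2mm]
{\bf Keywords:} Bayesian multiple testing, Dependence, False discovery rate, Large deviations, Misspecified model, R\'enyi divergence.
\end{abstract}

\section{Introduction}

Simultaneous tests are seldom independent, and the model used to carry them out is seldom correct. The false discovery rate ($FDR$) of \citet{BH} and the false non-discovery rate ($FNR$) have Bayesian versions which make sense under any dependence; see \citet{Storey}, \citet{Muller} and \citet{Sarkar}. \citet{CB19} proposed a non-marginal procedure in which related hypotheses are decided jointly. \citet{CB21} studied it for dependent data and misspecified models, with a fixed number of hypotheses and penalizing constants bounded away from 0 and 1. They proved that it is strongly consistent, and that its posterior error rates decay almost surely with exponents given by Kullback--Leibler (KL) divergence rates.

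Two questions remained. The first concerns the expected error rates, which are the quantities customarily controlled. \citet{CB21} showed that these tend to zero and commented that a general rate seems unobtainable. The second concerns a growing number of hypotheses. The sequel \citep{CB20} gives an upper bound for the almost sure rates in that case, but no exact limit, and again no rate for the expectations.

Almost sure asymptotics of posteriors have a large literature, including \citet{GO}, \citet{Shalizi}, \citet{MMN} and \citet{SM}. Such results do not determine expectations, which are dominated by rare data sets. For finitely many simple hypotheses and a correct model, \citet{KH} showed that the Bayes error and the expected posterior entropy decay at the Chernoff rate. \citet{Rossell} obtained upper bounds for expected posterior model probabilities in regression and used them to bound selection errors. Sharp boundaries for exact support recovery in additive noise models were found by \citet{GS}. We know of no exact exponents for expected Bayesian error rates with composite hypotheses, dependent data and a misspecified model.

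In this article we show that each posterior error rate $e_n$ satisfies
\[
\lim_{n\to\infty}\frac1n\log E(e_n^s)=-\min\{sJ_s(B_e),K\}\qquad\text{for every }s>0.
\]
Here $B_e$ is the set of parameter values which contribute to the error, $J_s$ is a deformation of the KL rate, and $K$ is the exponent of the probability of a wrong decision. The case $s=1$ answers the first question. Dividing by $s$ and letting $s\to0$ returns the exponents of \citet{CB21}. The result needs large deviation assumptions, and we show that under the earlier assumptions alone no rate exists. As for the second question, the KL exponents remain exact for subexponentially many hypotheses. For exponentially many, in a model with replicated units, they are replaced by a transform of $s\mapsto J_s$.

The large deviation tools that we use are standard \citep{DZ}. The constant $K$ is the analogue of the large deviation rate of the maximum likelihood estimator \citep{KK}. Our treatment of exponentially many hypotheses borrows the first and second moment argument for the random energy model \citep{Derrida,BBM}.

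\subsection{The non-marginal procedure}

The data $\bX_n=(X_1,\ldots,X_n)$ have true law $P$ and density $p$. They are modelled by densities $f_\theta$, $\theta\in\Theta$, with prior $\pi$ and posterior $\Pi_n$. We test $H_{0i}$ against $H_{1i}$ for $i=1,\ldots,m$. Let $r_i(\theta)$ be the indicator that $H_{1i}$ holds, and let $d_i=1$ denote rejection of $H_{0i}$. We call the sets $\Theta(\bd)=\{\theta:\br(\theta)=\bd\}$, $\bd\in\{0,1\}^m$, \emph{cells}.

Each $i$ has a group $G_i\ni i$ of related hypotheses. Put $v_{in}=\Pi_n(r_i=1)$ and
\[
w_{in}(\bd)=\Pi_n\big(r_i=1,\ r_j=d_j\text{ for all }j\in G_i\setminus\{i\}\big).
\]

\begin{definition}
Given a penalizing constant $\beta_n\in(0,1)$, the non-marginal decision $\hd$ is any measurable maximizer of
$\Phi_n(\bd)=\sum_{i}d_i\{w_{in}(\bd)-\beta_n\}$.
\end{definition}

With singleton groups this is the additive loss rule of \citet{Muller}, so our results cover that rule too.

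\subsection{Error measures}

The posterior error rates of a decision $\bd$ are
\[
FDR_n=\frac{\sum_id_i(1-v_{in})}{1\vee\sum_id_i},\quad
mFDR_n=\frac{\sum_id_i\{1-w_{in}(\bd)\}}{1\vee\sum_id_i},\quad
FNR_n=\frac{\sum_i(1-d_i)v_{in}}{1\vee\sum_i(1-d_i)}.
\]
We write $e_n$ for any one of them, evaluated at $\hd$ unless stated otherwise. The expected rates are
\begin{gather*}
pBFDR=E(FDR_n\mid\hd\ne\boldsymbol0),\qquad mpBFDR=E(mFDR_n\mid\hd\ne\boldsymbol0),\\
pBFNR=E(FNR_n\mid\hd\ne\boldsymbol1).
\end{gather*}
Expectations are under $P$, as in the proofs of \citet{CB21}.

In Section \ref{sec:as} we sharpen the almost sure theory under its original assumptions. Section \ref{sec:mom} contains the main theorem, on moments of the error rates. In Section \ref{sec:high} we treat exponentially many hypotheses, and in Section \ref{sec:ar} we illustrate the theory in an autoregressive model. Section \ref{sec:concl} concludes. The proofs are in the supplementary material which follows it.

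\section{Consistency and almost sure rates of the non-marginal procedure}
\label{sec:as}

\subsection{Preliminaries on posterior convergence}

Let $h(\theta)=\lim n^{-1}E\log\{p(\bX_n)/f_\theta(\bX_n)\}$ be the KL rate, and put
\[
J(\theta)=h(\theta)-\essinf_\Theta h,\qquad J(A)=\essinf_{\theta\in A}J(\theta).
\]
Essential extrema refer to $\pi$, and $J(A)=\infty$ if $\pi(A)=0$. We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For each $A$ in the $\sigma$-field generated by the $r_i$, $n^{-1}\log\Pi_n(A)\to-J(A)$ almost surely.
\item\label{A2} Every $H_{0i}$ and $H_{1i}$ has positive prior probability, and there is $\bd^t\notin\{\boldsymbol0,\boldsymbol1\}$ such that $B=\Theta\setminus\Theta(\bd^t)$ satisfies $J(B)>0$.
\item\label{A3} $n^{-1}\log\min(\beta_n,1-\beta_n)\to0$.
\end{enumerate}
Condition \ref{A1} is the conclusion of Theorem 4 of \citet{Shalizi}. Together with \ref{A2}, it is the basis of the proofs of \citet{CB21}. The procedure is called \emph{consistent} if, almost surely, $\hd=\bd^t$ for all large $n$.

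\subsection{Some notation}

Let $S=\{i:d_i^t=1\}$ and $U=\bigcup_{i\in S}G_i$. To each error measure $e$ we attach a set $B_e\subseteq B$:
\[
B_{FDR}=\bigcup_{i\in S}\{r_i=0\},\qquad B_{mFDR}=\bigcup_{i\in U}\{r_i\ne d_i^t\},\qquad B_{FNR}=\bigcup_{i\notin S}\{r_i=1\}.
\]
The corresponding values of $J(B_e)$ are the constants $H_{\min}$, $J_{\min}$ and $\tilde H_{\min}$ of \citet{CB21}. Their rate theorems therefore read
\begin{equation}
\lim_{n\to\infty}\frac1n\log e_n=-J(B_e)\quad\text{almost surely}.\label{eq:as}
\end{equation}
We shall also need
$B_*=\bigcup_{i\notin U}\{r_i=1,\ r_j=d_j^t\text{ for all }j\in G_i\cap U\}$.

\subsection{The range of penalizing constants, and growing numbers of hypotheses}

It is not necessary for $\beta_n$ to stay away from 0 and 1. It may approach either end exponentially fast, up to the following limits.

\begin{theorem}\label{th:window}
Assume \ref{A1}--\ref{A2}. Let $\tau_0=\limsup\{-n^{-1}\log\beta_n\}$ and $\tau_1=\limsup\{-n^{-1}\log(1-\beta_n)\}$.
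If $\tau_0<J(B_*)$ and $\tau_1<J_{\min}$, the procedure is consistent and \eqref{eq:as} holds.
If $\tau_0>J(B_*)$ or $\tau_1>J_{\min}$, then almost surely $\hd\ne\bd^t$ infinitely often.
\end{theorem}

Now suppose, as in \citet{CB20}, that there are infinitely many hypotheses. At stage $n$ the first $m_n$ are tested, with groups $G_i\cap\{1,\ldots,m_n\}$. The sets $B$ and $B_e$ refer to the whole sequence. That paper proves $\limsup n^{-1}\log e_n\le-J(B)$. A short argument gives the exact limit.

\begin{theorem}\label{th:sub}
Assume \ref{A1}--\ref{A3}, $m_n\to\infty$ and $\log m_n=o(n)$. Then \eqref{eq:as} holds for all three error measures.
\end{theorem}

\section{Asymptotic analyses of expected error rates}
\label{sec:mom}

\subsection{Large deviation assumptions}

From now on $m$ is finite, $\Theta$ is a separable metric space equal to the support of $\pi$, $h$ is finite, and $f_\theta(\bX_n)$ is positive and continuous in $\theta$. Fix any $\theta_\circ\in\Theta$ and put
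\[
\ell_n(\theta)=\frac1n\log\frac{f_\theta(\bX_n)}{f_{\theta_\circ}(\bX_n)},\qquad x^*(\theta)=h(\theta_\circ)-h(\theta).
\]
Every large deviation principle (LDP) below has speed $n$, and a rate function is good if its level sets are compact. Events $E_n$ are called \emph{$L$-rare} if $\limsup n^{-1}\log P(E_n)\le-L$.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} For each finite $F\subset\Theta$, the vector $\ell_n|_F$ satisfies an LDP with a convex good rate function $I_F$ whose only zero is $x^*|_F$.
\item\label{L2} For each $\theta$ and all $\epsilon,L>0$, there is a neighbourhood $V$ of $\theta$ such that $\{\sup_V|\ell_n-\ell_n(\theta)|>\epsilon\}$ is $L$-rare.
\item\label{L3} For all $\epsilon,L>0$, there is a compact $C$ such that $\{\Pi_n(A\cap C)<e^{-n\epsilon}\Pi_n(A)\}$ is $L$-rare for every cell $A$.
\end{enumerate}
Condition \ref{L1} is the large deviation form of the equipartition property. It follows from Cram\'er's theorem when the log-likelihood ratios are sums of iid terms with some exponential moment. For dependent data it follows from the G\"artner--Ellis theorem whenever that applies. Condition \ref{L2} holds if $\ell_n$ is locally Lipschitz with exponentially tight constants, and \ref{L3} is automatic for compact $\Theta$. The model need not contain $P$, and $\Theta$ need not be finite-dimensional.

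For a function $x:\Theta\to\R$ and a signed measure $\mu$ carried by a finite set $F$, define
\[
I(x)=\sup_{F'\text{ finite}}I_{F'}(x|_{F'}),\qquad
\Lambda(\mu)=\sup_{y\in\R^F}\Big\{\sum_{\theta\in F}\mu(\theta)y(\theta)-I_F(y)\Big\}.
\]
By the contraction principle, $\Lambda(\mu)$ does not depend on the choice of $F$.

\begin{definition}
For $s>0$, with $\nu$ ranging over the finitely supported probability measures on $\Theta$, let
\[
J_s(\theta)=-\frac1s\inf_\nu\Lambda\big(s(\delta_\theta-\nu)\big),\qquad
J_s(A)=\essinf_{\theta\in A}J_s(\theta),\qquad K=\sup_{s>0}sJ_s(B).
\]
\end{definition}

In the Cram\'er and G\"artner--Ellis cases $\Lambda$ is the limiting cumulant generating function, so that
\begin{equation}
J_s(\theta)=\sup_\nu\lim_{n\to\infty}-\frac1{ns}\log E\left[\left\{\frac{f_\theta(\bX_n)}{\prod_\vartheta f_\vartheta(\bX_n)^{\nu(\vartheta)}}\right\}^{s}\right].\label{eq:geo}
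\end{equation}
Thus $J_s$ compares $f_\theta$ with the best geometric mixture of the models, while $J$ compares it with the best single model.

\subsection{Moments of posterior probabilities}

The next theorem is the counterpart of Shalizi's theorem for moments.

\begin{theorem}\label{th:post}
Assume \ref{L1}--\ref{L3}. Then \ref{A1} holds. Moreover, for every union $A$ of cells with $\pi(A)>0$ and every $s>0$,
\[
\lim_{n\to\infty}\frac1{ns}\log E\{\Pi_n(A)^s\}=-J_s(A).
\]
As $s\downarrow0$, $J_s(A)$ increases to $J(A)$, and $J_s(A)>0$ if and only if $J(A)>0$.
\end{theorem}

\begin{remark}\label{rem:renyi}
Let the truth and the models be iid, and use $p$ and $f_\theta$ for the densities of one observation. Put $Z=\int p^{1/(1+s)}f_\theta^{s/(1+s)}$. A geometric mixture $\bar f$ has $\int\bar f\le1$, so H\"older's inequality gives $\int p(f_\theta/\bar f)^s\ge Z^{1+s}$. Equality holds for $\bar f=p^{1/(1+s)}f_\theta^{s/(1+s)}/Z$. By \eqref{eq:geo},
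\[
J_s(\theta)\le-\frac{1+s}s\log Z=D_{1/(1+s)}(p\,\|\,f_\theta),
\]
the R\'enyi divergence, with equality if this $\bar f$ belongs to the model. That is the case in a correctly specified exponential family with a convex set of natural parameters. There the expected posterior is governed by the R\'enyi divergence of order $1/2$.
\end{remark}

\subsection{Exact exponents of the versions of $FDR$ and $FNR$}

For $I(x)<\infty$ and $\pi(A)>0$, let
\[
g_A(x)=\esssup_\Theta x-\esssup_Ax .
\]
This is the exponent of $\Pi_n(A)$ when the log-likelihood resembles $x$. We shall see that $K=\inf\{I(x):g_B(x)=0\}$, the cost of making some wrong cell fit at least as well as the correct one. Part of our theorem requires that making it fit strictly best costs no more:
\begin{enumerate}[label=(R)]
\item\label{R} $K=\inf\{I(x):g_{\Theta(\bd)^c}(x)>0\text{ for some }\bd\ne\bd^t\}$.
\end{enumerate}

\begin{theorem}\label{th:main}
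Assume \ref{A2}--\ref{A3} and \ref{L1}--\ref{L3}. Then $K>0$, and the following hold for any groups and every $s>0$.
\begin{enumerate}[label=(\alph*)]
\item For each of the three error measures,
\begin{equation}
\limsup_{n\to\infty}\frac1n\log E(e_n^s)\le-\min\{sJ_s(B_e),K\}<0.\label{eq:main}
\end{equation}
The limit exists and equals this bound if $sJ_s(B_e)\le K$, or if \ref{R} holds.
\item $\limsup n^{-1}\log P(\hd\ne\bd^t)\le-K$. Under \ref{R} the limit exists and equals $-K$.
\item $n^{-1}\log E\{(FDR_n+FNR_n)^s\}\to-sJ_s(B)$. For any other decision rule, the lower limit of this sequence is at least $-sJ_s(B)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exp}
Under the conditions of Theorem \ref{th:main} and \ref{R},
\begin{align*}
n^{-1}\log pBFDR&\to-\min\{J_1(B_{FDR}),K\},\\
n^{-1}\log mpBFDR&\to-\min\{J_1(B_{mFDR}),K\},\\
n^{-1}\log pBFNR&\to-\min\{J_1(B_{FNR}),K\}.
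\end{align*}
\end{corollary}

\begin{remark}
The almost sure exponent of $FDR_n$ involves only the false null hypotheses. The exponent of $pBFDR$ involves the true ones as well, through $K$. The reason is that on a rare event a true null is rejected with little to spare, and $FDR_n$ is then no longer exponentially small.
\end{remark}

Some strengthening of the earlier assumptions is unavoidable.

\begin{proposition}\label{prop:nec}
(a) For every sequence $\delta_n\downarrow0$ there is a problem satisfying all the assumptions of the rate theorems of \citet{CB21} in which $pBFDR\ge\delta_n$ for all large $n$.
(b) The moment formula of Theorem \ref{th:post} can fail if \ref{L3} is omitted.
\end{proposition}

\section{Consistency and error rates with exponentially many hypotheses}
\label{sec:high}

Consider $N_n$ units, where $n^{-1}\log N_n\to\gamma\in(0,\infty)$. Unit $j$ has a parameter $\theta_j\in\Theta$, its own $m$ hypotheses, and data $\bX_n^{(j)}$ with law $P$. The joint law of the units is arbitrary. The working likelihood is $\prod_jf_{\theta_j}(\bX_n^{(j)})$, and the procedure is applied to all $mN_n$ hypotheses. The correct decision is $\bd^t$ in every unit.

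The prior may couple the units. We require that the conditional prior of each $\theta_j$, given the others, has a density with respect to $\pi$ with values in $[1/c_n,c_n]$, where $\log c_n=o(n)$. This covers Markov random fields with bounded pair potentials and maximal degree $o(n)$. The symbols $B$, $B_e$, $J_s$ and $K$ still refer to a single unit. Define
\[
J^{[\gamma]}(A)=\essinf_{\theta\in A}\ \sup_{0<s\le1}\Big\{J_s(\theta)-\gamma\,\frac{1-s}s\Big\}.
\]

\begin{theorem}\label{th:high}
Assume \ref{A3}, and let a single unit satisfy \ref{A2} and \ref{L1}--\ref{L3}.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma<J_1(B)$, the procedure is consistent for every choice of groups. If $\gamma<K$, it is consistent whenever the largest group has size $e^{o(n)}$.
\item In either case, $\limsup n^{-1}\log e_n\le-J^{[\gamma]}(B_e)$ almost surely for $FDR_n$ and $FNR_n$. The same holds for $mFDR_n$ if each unit uses the groups $G_1,\ldots,G_m$. If the data of the units are pairwise independent, the limits exist and equal $-J^{[\gamma]}(B_e)$.
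\item Let the data of the units be pairwise independent. Then, almost surely, the decision is wrong for all large $n$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\gamma>J_1(B)$ and every group consists of all the hypotheses;
\item $\gamma>K$, \ref{R} holds, and every group lies within one unit.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
In \citet{CB21,CB20}, consistency does not depend on the groups. The assumptions there make the posterior probability of an error anywhere decay at the KL rate, however many hypotheses are tested. In the present model this robustness ends exactly at $\gamma=J_1(B)$. For $J_1(B)<\gamma<K$, small groups give a consistent procedure and the largest groups do not.
\end{remark}

\section{Illustration in covariate selection with autoregressive responses}
\label{sec:ar}

We return to the example of \citet{CB21}. Let $X_0=0$ and
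\[
X_t=\rho_0X_{t-1}+z_t'b_0+\epsilon_t,\qquad \epsilon_t\stackrel{iid}{\sim}N(0,\sigma_0^2),\quad|\rho_0|<1 .
\]
The covariates $z_t\in\R^q$ are fixed and satisfy the following second moment conditions, which exclude an intercept.
\begin{enumerate}[label=(C)]
\item\label{C} $n^{-1}\sum_{t\le n}z_tz_t'\to\Sigma$, which is positive definite, and $n^{-1}\sum_{t\le n}z_{t+k}z_t'\to0$ for every $k\ge1$.
\end{enumerate}
The fitted model has the same form, with $\theta=(\rho,b,\sigma)\in\R\times\R^q\times(0,\infty)$. The prior may be supported on a submodel which excludes the truth. The null hypotheses are $|b_i|\le\delta_i$, with $\delta_i>0$, and also $|\rho|<1$ if $\rho$ is free.

\begin{theorem}\label{th:ar}
Under \ref{C}, conditions \ref{L1}--\ref{L3} hold for every proper prior. Suppose further that \ref{A2} holds and that the prior has a positive Lebesgue density, either on the full space or on a submodel obtained by fixing $\rho=0$, fixing $\sigma$, or both. Then \ref{R} holds.
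\end{theorem}

End effects are known to obstruct a direct use of the G\"artner--Ellis theorem for Gaussian quadratic forms \citep{BGR}. Our proof avoids them by conditioning on $X_n$. When the autocorrelation is ignored, all the exponents are explicit.

\begin{corollary}\label{cor:ar}
Assume \ref{C} and \ref{A2}--\ref{A3}. Fit the model with $\rho=0$, a fixed $\sigma$, and a positive prior density for $b$. Put $\kappa=\sigma_0^2/\{\sigma^2(1-\rho_0^2)\}$. Then
\[
J(b)=\frac{(b-b_0)'\Sigma(b-b_0)}{2\sigma^2},\qquad J_s(b)=\frac{J(b)}{1+s\kappa},\qquad K=\frac{J(B)}\kappa .
\]
Consequently
\[
\frac1n\log pBFDR\to-\min\Big\{\frac{H_{\min}}{1+\kappa},\frac{\tilde H_{\min}}\kappa\Big\},\qquad
\frac1n\log pBFNR\to-\min\Big\{\frac{\tilde H_{\min}}{1+\kappa},\frac{H_{\min}}\kappa\Big\}.
\]
The thresholds of Theorem \ref{th:high} are $J(B)/(1+\kappa)$ and $J(B)/\kappa$, and
\[
J^{[\gamma]}(A)=\begin{cases}\gamma+\big(\sqrt{J(A)}-\sqrt{\kappa\gamma}\big)^2&\text{if }\gamma\le\kappa J(A)/(1+\kappa)^2,\\[1mm] J(A)/(1+\kappa)&\text{otherwise.}\end{cases}
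\]
\end{corollary}

Here the KL exponents do not depend on $\rho_0$, so they do not register the misspecification. The exponents of the expected error rates, and both thresholds, tend to zero as $|\rho_0|\to1$.

\section{Summary and conclusion}
\label{sec:concl}

One family of divergences describes the error rates of the non-marginal procedure. Its limit at $s=0$ gives the almost sure rates of \citet{CB21}. The value at $s=1$ and the limit $K$ of $sJ_s(B)$ give the expected rates, and they are also the two thresholds for the number of hypotheses. The range $0<s\le1$ gives the almost sure rates with exponentially many hypotheses.

Like the earlier theory, ours assumes $J(B)>0$, which typically excludes true point null hypotheses. Conditions \ref{L2}--\ref{L3} need not hold for nonparametric priors which require growing sieves. We have not decided the boundary cases of Theorems \ref{th:window} and \ref{th:high}, and the latter theorem assumes that the working likelihood factorizes over units.

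\begin{center}
{\Large\bf Supplementary Material}
\end{center}
\setcounter{section}{0}
\renewcommand\thesection{S-\arabic{section}}

\section{Proofs of results in Section \ref{sec:as}}

For a configuration $\bc$, let $\eta_i(\bc)=\Pi_n(\br_{G_i}\ne\bc_{G_i})$, where subscripts denote restriction.

\begin{lemma}\label{lem:det}
(a) If $\eta_i(\bc)<\min(\beta_n,1-\beta_n)$ for all $i$, then $\hd=\bc$.
(b) If $\hd=\bd^t$, then $\Pi_n(B_e)/m\le e_n\le\Pi_n(B_e)$.
\end{lemma}

\begin{proof}
The $i$-th term of $\Phi_n(\bd)$ depends only on $\bd_{G_i}$. If $d_i=1$, then $w_{in}(\bd)=\Pi_n(\br_{G_i}=\bd_{G_i})$. Hence
\begin{equation}
\Phi_n(\bc)-\Phi_n(\bd)\ge\sum_{i:\,\bd_{G_i}\ne\bc_{G_i}}\big[c_i\{1-\beta_n-\eta_i(\bc)\}+d_i\{\beta_n-\eta_i(\bc)\}\big].\label{eq:diff}
\end{equation}
In (a) all the terms are non-negative, and those with $d_i\ne c_i$ are positive. In (b), $e_n$ is the average of the posterior probabilities of at most $m$ events whose union is $B_e$.
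\end{proof}

\begin{proof}[Proof of Theorem \ref{th:window}]
If $\bd$ agrees with $\bd^t$ on $U$, then
\begin{equation}
\Phi_n(\bd^t)-\Phi_n(\bd)=\sum_{i\notin U:\,d_i=1}\{\beta_n-w_{in}(\bd)\}.\label{eq:offU}
\end{equation}
Suppose that $\tau_0<J(B_*)$ and $\tau_1<J_{\min}$. By \ref{A1}--\ref{A2}, almost surely for large $n$,
\[
\Pi_n(B_*)<\beta_n,\qquad\Pi_n(B_{mFDR})<1-\beta_n,\qquad\Pi_n(B)<1/(2m+2).
\]
Let $\bd\ne\bd^t$ and apply \eqref{eq:diff} with $\bc=\bd^t$. We have $\eta_i\le\Pi_n(B)$ for all $i$, and $\eta_i\le\Pi_n(B_{mFDR})$ for $i\in S$. If $\beta_n>1/2$, the right side of \eqref{eq:diff} is therefore positive. If $\beta_n\le1/2$ and $\bd$ differs from $\bd^t$ on $U$, the sum contains some $i\in S$, so it is at least $1/2-(m+1)\Pi_n(B)>0$. In the remaining case the sum in \eqref{eq:offU} is non-empty, and each of its terms is at least $\beta_n-\Pi_n(B_*)>0$. Thus $\hd=\bd^t$, and Lemma \ref{lem:det}(b) gives \eqref{eq:as}.

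If $\tau_1>J_{\min}$, then almost surely, infinitely often,
\[
\Phi_n(\bd^t)\le m(1-\beta_n)-\Pi_n(B_{mFDR})<0=\Phi_n(\boldsymbol0).
\]
If $\tau_0>J(B_*)$, choose for each $n$ a cell $\Theta(\bc)\subseteq B_*$ with $\Pi_n(\Theta(\bc))\ge2^{-m}\Pi_n(B_*)$. Let $\bd$ equal $\bd^t$ on $U$ and $\bc$ elsewhere. By the definition of $B_*$, some $i\notin U$ has $d_i=1$ and $\bd_{G_i}=\bc_{G_i}$. So \eqref{eq:offU} is at most $m\beta_n-2^{-m}\Pi_n(B_*)$, which is almost surely negative infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sub}]
Consistency follows from Lemma \ref{lem:det}(a). Let $B_e^{(k)}$ be the set $B_e$ for the first $k$ hypotheses. These sets increase to $B_e$, so $J(B_e^{(k)})\downarrow J(B_e)$. For fixed $k$ and large $n$, Lemma \ref{lem:det}(b) gives $\Pi_n(B_e^{(k)})/m_n\le e_n\le\Pi_n(B_e)$. Apply \ref{A1} and let $k\to\infty$.
\end{proof}

\section{Additional results for Section \ref{sec:mom} and proofs}

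We assume \ref{L1}--\ref{L3}, except in the proof of Proposition \ref{prop:nec}. The letter $A$ denotes a union of cells with $\pi(A)>0$, and $\tilde A$ is the support of the restriction of $\pi$ to $A$. By separability, $\pi(A\setminus\tilde A)=0$. Every neighbourhood of a point of $\tilde A$ meets $A$ in positive mass. Hence
\begin{equation}
\essinf_A\phi=\inf_{\tilde A}\phi\quad\text{for every upper semicontinuous }\phi.\label{eq:usc}
\end{equation}

Give $\R^\Theta$ the product topology. For $F\subset F'$, the contraction principle shows that restriction maps $\{I_{F'}\le a\}$ onto $\{I_F\le a\}$. By Tychonoff's theorem, as in the Dawson--G\"artner construction, $\{I\le a\}$ is compact and maps onto each $\{I_F\le a\}$. Also, $I$ is convex and vanishes only at $x^*$. Let $\mathcal D=\{I<\infty\}$. For $x\in\mathcal D$ and $0<t<1$ we write
\begin{equation}
x^{(t)}=(1-t)x^*+tx,\qquad\text{so that}\qquad I(x^{(t)})\le tI(x).\label{eq:shrink}
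\end{equation}

\begin{lemma}\label{lem:ldp}
Every $x\in\mathcal D$ is continuous, and $g_A$ is finite and continuous on each level set of $I$. For any $A_1,\ldots,A_k$, the vector $Y_n=(-n^{-1}\log\Pi_n(A_j))_{j\le k}$ satisfies an LDP with good rate function
$\mathcal I(y)=\inf\{I(x):g_{A_j}(x)=y_j\text{ for all }j\}$.
\end{lemma}

\begin{proof}
The lower bound in \ref{L1} has the following consequence.
\begin{quote}
$(*)$ If $O\subset\R^F$ is open and $\{\ell_n|_F\in O\}$ is $L$-rare, then $x|_F\notin O$ whenever $I(x)<L$.
\end{quote}
Applying $(*)$ to pairs of points in \ref{L2} shows that each $x\in\mathcal D$ is continuous. By \eqref{eq:usc}, $g_A(x)=\sup_\Theta x-\sup_{\tilde A}x$.

Fix $\epsilon,L>0$ and put $M_n(A)=n^{-1}\log\int_Ae^{n\ell_n}d\pi$. First let $A$ be a single cell. Take $C$ from \ref{L3}, and cover $\tilde A\cap C$ by finitely many neighbourhoods from \ref{L2}, with centres forming a set $F_A\subset\tilde A$. Outside an $L$-rare event,
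\[
M_n(A)\le\max_{F_A}\ell_n+2\epsilon .
\]
For any fixed $\theta\in\tilde A$, with its neighbourhood $V$ from \ref{L2}, we also have, for large $n$ and outside an $L$-rare event,
\[
M_n(A)\ge\ell_n(\theta)-\epsilon+n^{-1}\log\pi(V\cap A)\ge\ell_n(\theta)-2\epsilon .
\]
So $\{|M_n(A)-\max_{F_A}\ell_n|>2\epsilon\}$ is $L$-rare, and so is $\{\ell_n(\theta)>\max_{F_A}\ell_n+4\epsilon\}$ for each $\theta\in\tilde A$. By $(*)$,
\[
0\le\sup_{\tilde A}x-\max_{F_A}x\le4\epsilon\quad\text{whenever }I(x)<L .
\]

For a union of cells, including $\Theta$ itself, $M_n$ is within $n^{-1}m\log2$ of its maximum over the constituent cells. Moreover $-n^{-1}\log\Pi_n(A)=M_n(\Theta)-M_n(A)$. Write $g=(g_{A_j})_{j\le k}$. After rescaling $\epsilon$, we have found a finite set $F$ and a continuous map $g^F$ on $\R^F$ such that
\[
\{|Y_n-g^F(\ell_n|_F)|>\epsilon\}\text{ is $L$-rare},\qquad |g(x)-g^F(x|_F)|\le\epsilon\ \text{ if }I(x)<L .
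\]
Thus $g$ is a uniform limit of continuous maps on each level set of $I$. It follows that $g$ is continuous there and that $\mathcal I$ is good.

If $I(x)<L$, the lower bound in \ref{L1} gives $\liminf n^{-1}\log P(|Y_n-g(x)|<3\epsilon)\ge-I(x)$. For a closed set $\mathcal C$ with closed $2\epsilon$-neighbourhood $\mathcal C^{2\epsilon}$, the upper bound gives
\[
\limsup n^{-1}\log P(Y_n\in\mathcal C)\le-\min\Big\{L,\inf_{\mathcal C^{2\epsilon}}\mathcal I\Big\}.
\]
Since $\mathcal I$ is good, the right side tends to $-\inf_{\mathcal C}\mathcal I$ as $\epsilon\to0$ and $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:dual}
For $s>0$ and $\gamma>0$,
\[
sJ_s(A)=\min_{x\in\mathcal D}\{I(x)+sg_A(x)\},\qquad J^{[\gamma]}(A)=\min_{I(x)\le\gamma}\{I(x)+g_A(x)\}.
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and a finite $F\ni\theta$. The finite convex function $y\mapsto s\{\max_Fy-y(\theta)\}$ is the support function of the set of measures $s(\nu-\delta_\theta)$, where $\nu$ is a probability on $F$. Fenchel's duality theorem \citep[Theorem 31.1]{Rock} gives
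\[
\min_{x\in\mathcal D}\Big[I(x)+s\big\{\max_Fx-x(\theta)\big\}\Big]=\max_{\nu\text{ on }F}\big\{-\Lambda(s(\delta_\theta-\nu))\big\}.
\]
The level sets of the bracket are compact and decrease as $F$ grows. So the supremum over $F$ commutes with the minimum. With $g_\theta(x)=\sup_\Theta x-x(\theta)$, we obtain
\begin{equation}
sJ_s(\theta)=\min_{x\in\mathcal D}\{I(x)+sg_\theta(x)\}.\label{eq:primal}
\end{equation}
The functions $I$ and $g_\theta$ are finite and convex on $\mathcal D$, and $I(x^*)<\gamma$. Lagrange duality under Slater's condition, with multiplier $(1-s)/s$, therefore yields
\begin{equation}
\min_{I(x)\le\gamma}\{I(x)+g_\theta(x)\}=\sup_{0<s\le1}\Big\{J_s(\theta)-\gamma\frac{1-s}s\Big\}.\label{eq:lagr}
\end{equation}
Both \eqref{eq:primal} and \eqref{eq:lagr} are infima of continuous functions of $\theta$, so they are upper semicontinuous. Take infima over $\theta\in\tilde A$ and use \eqref{eq:usc}. The minima are attained by Lemma \ref{lem:ldp}.
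\end{proof}

\begin{proof}[Proof of Theorem \ref{th:post}]
Let $\mathcal I_A$ be the rate function of $-n^{-1}\log\Pi_n(A)$ on $[0,\infty)$. Its only zero is $g_A(x^*)=J(A)$, so the Borel--Cantelli lemma gives \ref{A1}. Varadhan's lemma \citep[Theorem 4.3.1]{DZ} and Lemma \ref{lem:dual} give
\[
-\lim\frac1n\log E\{\Pi_n(A)^s\}=\min_{y\ge0}\{\mathcal I_A(y)+sy\}=sJ_s(A).
\]
So $J_s(A)=\min_y\{\mathcal I_A(y)/s+y\}$ is non-increasing in $s$ and at most $J(A)$. It vanishes only if $\mathcal I_A(0)=0$, that is, only if $J(A)=0$. A minimizer $y_s$ has $\mathcal I_A(y_s)\le sJ(A)$. Hence $y_s\to J(A)$, and so $J_s(A)\to J(A)$, as $s\to0$.
\end{proof}

Letting $s\to\infty$ in the same formula and using lower semicontinuity, we get
\begin{equation}
K=\mathcal I_B(0)=\inf\{I(x):g_B(x)=0\}.\label{eq:K}
\end{equation}
Under \ref{A2} this is positive.

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Upper bounds.} By Lemma \ref{lem:det}(a), $\hd\ne\bd^t$ implies $\Pi_n(B)\ge\min(\beta_n,1-\beta_n)$. Markov's inequality with arbitrarily high moments, \ref{A3} and Theorem \ref{th:post} give the upper bound in (b). By Lemma \ref{lem:det}(b),
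\[
E(e_n^s)\le E\{\Pi_n(B_e)^s\}+P(\hd\ne\bd^t),
\]
which gives \eqref{eq:main}. The upper bound in (c) follows, because $sJ_s(B)\le\min\{sJ_s(B_e),K\}$.

\emph{Lower bounds from correct decisions.} Suppose that $sJ_s(A)\le K$, and let $x$ minimize $I+sg_A$. Then $I(x)\le K$, so $I(x^{(t)})<K$ by \eqref{eq:shrink}. By \eqref{eq:K}, $g_B(x^{(t)})>0$. Lemma \ref{lem:ldp} shows that
\[
E_n=\Big\{\Pi_n(B)<e^{-ng_B(x^{(t)})/2},\ \ \Pi_n(A)>e^{-n\{g_A(x^{(t)})+\epsilon\}}\Big\}
\]
has probability at least $e^{-nI(x)-o(n)}$. For large $n$, on $E_n$ we have $\hd=\bd^t$. With $A=B_e$, Lemma \ref{lem:det}(b) gives
\[
\liminf n^{-1}\log E(e_n^s)\ge-I(x)-sg_A(x^{(t)})-s\epsilon .
\]
Letting $\epsilon\to0$ and $t\to1$ proves (a) when $sJ_s(B_e)\le K$.

For (c), take $A=B$. Any decision $\bd$ satisfies
\[
FDR_n+FNR_n\ge\frac1m\Pi_n(\br\ne\bd)\ge\frac1m\min\{\Pi_n(B),1-\Pi_n(B)\}.
\]
On $E_n$ the right side is $\Pi_n(B)/m$ for large $n$, and the same argument applies.

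\emph{Lower bounds from wrong decisions.} Assume \ref{R}. If $K=\infty$, nothing remains to be proved. Otherwise there are a fixed $\bd\ne\bd^t$ and functions $x_k$ with $I(x_k)\to K$ and $g_{\Theta(\bd)^c}(x_k)>0$. In particular $g_{\Theta(\bd)}(x_k)=0$. By Lemmas \ref{lem:ldp} and \ref{lem:det}(a),
\begin{equation}
P\Big(\hd=\bd,\ \ \Pi_n(\Theta(\bd^t))>e^{-n\{g_{\Theta(\bd^t)}(x_k)+\epsilon\}}\Big)\ge e^{-nI(x_k)-o(n)}.\label{eq:wrong}
\end{equation}
This completes (b).

Let $\bar x$ be a cluster point of $(x_k)$, so that $I(\bar x)\le K$. For $t<1$ we again have $g_B(\bar x^{(t)})>0$, and hence $g_{\Theta(\bd^t)}(\bar x^{(t)})=0$. By continuity $g_{\Theta(\bd^t)}(\bar x)=0$, and therefore
\begin{equation}
\liminf_{k\to\infty}g_{\Theta(\bd^t)}(x_k)=0.\label{eq:tie}
\end{equation}

It remains to treat (a) when $sJ_s(B_e)>K$. Then $\Theta(\bd)\not\subseteq B_e$, since otherwise $sJ_s(B_e)\le I(x_k)$ for all $k$. If $e$ is $FDR$ or $mFDR$, this means that $d_i=1$ for all $i\in S$. As $\bd\ne\bd^t$, we have $d_j=1$ for some $j\notin S$. On $\{\hd=\bd\}$, therefore,
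\[
mFDR_n\ge FDR_n\ge(1-v_{jn})/m\ge\Pi_n(\Theta(\bd^t))/m .
\]
If $e$ is $FNR$, then $d_i=0$ for all $i\notin S$, so $d_j=0$ for some $j\in S$. On the same event $FNR_n\ge v_{jn}/m\ge\Pi_n(\Theta(\bd^t))/m$. In each case \eqref{eq:wrong} and \eqref{eq:tie} give $\liminf n^{-1}\log E(e_n^s)\ge-K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Each error measure vanishes outside its conditioning event. The probability of that event tends to 1, by Theorem \ref{th:main}(b) and \ref{A2}. Now take $s=1$ in Theorem \ref{th:main}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
(a) Model two binary sequences as independent Bernoulli trials, with a uniform prior on $\Theta=\{1/3,2/3\}^2$ and $H_{1i}:\theta_i=2/3$. Let $T$ be a finite random time with $P(T\ge n)\ge2\delta_n$ for large $n$. Under $P$, both sequences read $0,1,0,1,\ldots$ up to time $T$, and afterwards follow $f_{\theta_0}$ with $\theta_0=(2/3,1/3)$.

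The ratio $p(\bX_n)/f_{\theta_0}(\bX_n)$ is constant in $n$ once the alternating pattern has broken. By convexity of the KL divergence,
\[
0\le E\log\{p(\bX_n)/f_{\theta_0}(\bX_n)\}\le2(\log3)E\min(T,n)=o(n).
\]
So the equipartition property holds, with the same $h$ as under $f_{\theta_0}$. Shalizi's other conditions are trivial for finite $\Theta$, and $\bd^t=(1,0)$. Take singleton groups and $\beta_n=1/4$. On $\{T\ge n\}$ we have $v_{in}\in\{1/3,1/2\}$, so both nulls are rejected and $FDR_n\ge1/2$.

(b) Let each observation be an infinite sequence of independent standard normal variables, with the observations iid. Let the model mean range over the discrete set $\{0\}\cup\{u_k,u_k/2:k\ge1\}$, where the $u_k$ are the coordinate vectors. Then \ref{L1}--\ref{L2} hold. For the cell $A=\{u_k:k\ge1\}$, the calculation in Remark \ref{rem:renyi} gives $J_1(A)=1/4$.

Take $\pi(u_k)\propto2^{-k}$, $\pi(u_k/2)\propto\exp(-e^k)$, $\theta_\circ=0$ and $k=\lceil2\log n\rceil$. With probability $e^{-n/8-o(n)}$, the $k$-th coordinate of the sample mean exceeds $1/2$. The weight $\pi(\theta)e^{n\ell_n(\theta)}$ of $u_k$ is then at least $\pi(u_k)=e^{-o(n)}$, and for large $n$ it exceeds that of $u_k/2$. The total weight of the other points is independent of this event and has mean at most 1, so it is at most 2 with probability at least $1/2$. Hence $E\Pi_n(A)\ge e^{-n/8-o(n)}$.
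\end{proof}

\section{Additional results for Section \ref{sec:high} and proofs}

Let $\Pi_{nj}$ be the posterior computed from $\pi$ and $\bX_n^{(j)}$ alone. Put $Y_{nj}=-n^{-1}\log\Pi_{nj}(A)$ and $Z_n(A)=\sum_{j\le N_n}\Pi_{nj}(A)$.

\begin{lemma}\label{lem:rem}
Almost surely, $\limsup n^{-1}\log Z_n(A)\le\gamma-J^{[\gamma]}(A)$. For pairwise independent units the limit exists and equals this bound. In that case, if $I(x)<\gamma$ and $\epsilon>0$, then almost surely, for large $n$, at least $e^{n\{\gamma-I(x)-\epsilon\}}$ units have $|Y_{nj}-g_A(x)|<\epsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal C_\epsilon$ be the closed $\epsilon$-neighbourhood of $\{\mathcal I_A\le\gamma\}$. Since $\mathcal I_A$ is good, $\{Y_{nj}\notin\mathcal C_\epsilon\}$ is $\gamma'$-rare for some $\gamma'>\gamma$. So almost surely all the $Y_{nj}$ lie in $\mathcal C_\epsilon$ for large $n$. Covering $\mathcal C_\epsilon$ by short intervals, the LDP upper bound gives
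\[
\limsup\frac1n\log E\sum_je^{-nY_{nj}}1\{Y_{nj}\in\mathcal C_\epsilon\}\le\gamma-\min_{y\in\mathcal C_\epsilon}\{\mathcal I_A(y)+y\}.
\]
As $\epsilon\to0$ the minimum tends to $J^{[\gamma]}(A)$, by compactness, lower semicontinuity and Lemma \ref{lem:dual}. Markov's inequality and the Borel--Cantelli lemma prove the first claim.

Let $Q_n$ count the units with $|Y_{nj}-g_A(x)|<\epsilon$. Then $EQ_n\ge e^{n\{\gamma-I(x)\}-o(n)}$. Pairwise independence and Chebyshev's inequality give $P(Q_n<EQ_n/2)\le4/EQ_n$, which is summable. This proves the last claim, and it shows that $\liminf n^{-1}\log Z_n(A)\ge\gamma-I(x)-g_A(x)$. Apply this to $x^{(t)}$, where $x$ attains $J^{[\gamma]}(A)$ in Lemma \ref{lem:dual}, and let $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}]
Write $\bar\Pi_n$ for the joint posterior. The assumption on the prior gives
\begin{equation}
c_n^{-2}\Pi_{nj}(\cdot)\le\bar\Pi_n(\theta_j\in\cdot\mid\theta_k,\ k\ne j)\le c_n^2\Pi_{nj}(\cdot).\label{eq:sand}
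\end{equation}
The same bounds hold with fewer conditioning variables, or none.

(a) If $\gamma<J_1(B)$, then $EZ_n(B)$ is exponentially small by Theorem \ref{th:post}. Almost surely, so is $\bar\Pi_n(\theta_j\in B\text{ for some }j)\le c_n^2Z_n(B)$, and Lemma \ref{lem:det}(a) applies.

If $\gamma<K$, choose $s$ with $sJ_s(B)>\gamma$. Then $E\max_j\Pi_{nj}(B)^s\le N_nE\{\Pi_n(B)^s\}$ is exponentially small. Almost surely, so is $\max_j\Pi_{nj}(B)$. The posterior probability of an error in a group $G$ is at most $|G|c_n^2\max_j\Pi_{nj}(B)$, and Lemma \ref{lem:det}(a) applies again.

(b) When the decision is correct, the argument of Lemma \ref{lem:det}(b) in each unit and \eqref{eq:sand} give
\[
\frac{Z_n(B_e)}{mc_n^2N_n}\le e_n\le\frac{c_n^2Z_n(B_e)}{N_n}.
\]
Now use Lemma \ref{lem:rem}.

(c) In case (i), a minimizer of $I+g_B$ has $I\le J_1(B)<\gamma$, so $J^{[\gamma]}(B)=J_1(B)$. By Lemma \ref{lem:rem}, $Z_n(B)$ grows exponentially. Successive conditioning in \eqref{eq:sand} gives, for large $n$,
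\[
\bar\Pi_n(\theta_j\notin B\text{ for all }j)\le\prod_j\{1-c_n^{-2}\Pi_{nj}(B)\}\le\exp\{-c_n^{-2}Z_n(B)\}<\beta_n .
\]
The criterion is thus negative at the correct decision, while it is zero at $\boldsymbol0$.

In case (ii), \ref{R} provides $x$ and $\bd\ne\bd^t$ with $I(x)<\gamma$ and $g_{\Theta(\bd)^c}(x)>0$. By Lemma \ref{lem:rem} and \eqref{eq:sand}, for large $n$ some unit $j$ has $\bar\Pi_n(\theta_j\notin\Theta(\bd))<\min(\beta_n,1-\beta_n)$. The criterion separates over units, so Lemma \ref{lem:det}(a) shows that the decision in that unit is $\bd$.
\end{proof}

\section{Additional results for Section \ref{sec:ar} and proofs}

Let $W_n$ be the average of the outer products of the vectors $(X_t,X_{t-1},z_t')'$, $t\le n$. With $u_\theta=(1,-\rho,-b')'$,
\begin{equation}
n^{-1}\log f_\theta(\bX_n)=\text{const}-\log\sigma-u_\theta'W_nu_\theta/(2\sigma^2).\label{eq:lik}
\end{equation}
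Condition \ref{C} implies $\max_{t\le n}|z_t|=o(\sqrt n)$.

\begin{lemma}\label{lem:gram}
The matrices $W_n$ satisfy an LDP with a convex good rate function $\mathcal J$. It has a single zero, and it is finite only at positive definite matrices.
\end{lemma}

\begin{proof}
Let $T_n=n^{-1}\sum_{t\le n}(X_{t-1}^2,X_tX_{t-1},z_tX_t,z_tX_{t-1})$. Condition on $X_n=\sqrt n\,y_n$, where $y_n\to y$. The conditional density of $\xi=(X_1,\ldots,X_{n-1})'$ is proportional to $\exp(n\langle\lambda_0,T_n\rangle)$, where
$\lambda_0=\sigma_0^{-2}(-(1+\rho_0^2)/2,\rho_0,b_0,-\rho_0b_0)$.
For $\lambda=(-a/2,c,\alpha_1,\alpha_2)$,
\[
n\langle\lambda,T_n\rangle=-\tfrac12\xi'Q\xi+\zeta'\xi+cX_nX_{n-1}+\alpha_1'z_nX_n,\qquad\zeta_t=\alpha_1'z_t+\alpha_2'z_{t+1},
\]
where $Q$ is tridiagonal with diagonal entries $a$ and off-diagonal entries $-c$.

The open convex set $\mathcal O=\{a>2|c|\}$ contains $\lambda_0$. On it, put $\Delta=\sqrt{a^2-4c^2}$ and $\varrho=2c/(a+\Delta)$, so that $|\varrho|<1$. Then $n^{-1}\log\det Q\to\log\{(a+\Delta)/2\}$, and
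\[
(Q^{-1})_{ij}=\frac{\varrho^{j-i}(1-\varrho^{2i})(1-\varrho^{2(n-j)})}{\Delta(1-\varrho^{2n})},\qquad i\le j .
\]
In particular the rows of $Q^{-1}$ are uniformly absolutely summable, so $X_n(Q^{-1}\zeta)_{n-1}=o(n)$. Gaussian integration and \ref{C} show that $n^{-1}\log\int e^{n\langle\lambda,T_n\rangle}d\xi$ converges, up to an additive constant, to
\begin{equation}
\Psi_y(\lambda)=-\frac12\log(a+\Delta)+\frac{\alpha_1'\Sigma\alpha_1+\alpha_2'\Sigma\alpha_2+2\varrho\,\alpha_1'\Sigma\alpha_2}{2\Delta}+\frac{y^2(a-\Delta)}4 .\label{eq:Psi}
\end{equation}
The last two terms are limits of quadratic forms in $Q^{-1}$, so they are non-increasing in $a$. Hence $\partial\Psi_y/\partial a\le-1/(2\Delta)$, which tends to $-\infty$ at the boundary of $\mathcal O$. Thus $\Psi_y$ is differentiable and steep on $\mathcal O$.

The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ} now gives a conditional LDP for $T_n$, with good rate function
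\[
\mathcal J_y(T)=\sup_{\lambda\in\mathcal O}\{\langle\lambda-\lambda_0,T\rangle-\Psi_y(\lambda)+\Psi_y(\lambda_0)\}.
\]
Convergence on $\mathcal O$ suffices for this. Indeed, the upper bound uses Chebyshev's inequality with $\lambda\in\mathcal O$. The lower bound uses tilting at the points of $\nabla\Psi_y(\mathcal O)$, which by steepness include the relative interior of $\{\mathcal J_y<\infty\}$ \citep[Corollary 26.4.1]{Rock}. Being a supremum of affine functions of $(T,y^2)$, $\mathcal J_y(T)$ is convex and lower semicontinuous in $(T,y^2)$.

The Gaussian variables $X_n/\sqrt n$ satisfy an LDP with rate $y^2(1-\rho_0^2)/(2\sigma_0^2)$. The pair $(T_n,X_n/\sqrt n)$ is exponentially tight, because $\bX_n$ is Gaussian with bounded covariance operator and $|E\bX_n|^2=O(n)$. We now use the theorem on joint distributions of \citet{Chaganty}; see also \citet{Biggins}. For an exponentially tight pair, it states that a marginal LDP, together with conditional LDPs along all convergent sequences with a jointly lower semicontinuous rate, gives a joint LDP whose good rate is the sum of the two.

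So $(T_n,X_n^2/n)$ has the convex good rate $\mathcal J_y(T)+y^2(1-\rho_0^2)/(2\sigma_0^2)$ in the variables $(T,y^2)$. Its only zero is $(\nabla\Psi_0(\lambda_0),0)$. Since $W_n$ is an affine image of this pair, up to a deterministic $o(1)$ term, it has an LDP with a convex good rate and a single zero.

Finally, suppose that $\mathcal J(W)<\infty$. Then $W$ is positive semidefinite, with lower right block $\Sigma$. If $u'Wu=0$ for some $u=(u_0,u_1,u_2')'\ne0$, then $(u_0,u_1)\ne0$. By successive conditioning, the vector $(u_0X_t+u_1X_{t-1}+u_2'z_t)_{2\le t\le n}$ has density at most $M^{n-1}$ for some constant $M$. Bounding the volume of a ball gives $P(u'W_nu<\delta)\le(M'\delta)^{(n-1)/2}$, with $M'$ independent of $n$ and $\delta$. Hence $\mathcal J(W)\ge-\frac12\log(M'\delta)$ for all $\delta>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ar}]
By \eqref{eq:lik}, $\ell_n=x_{W_n}$ for a map $W\mapsto x_W$ which is affine in $W$. The matrices $W_n$ converge almost surely to the zero of $\mathcal J$. They are bounded in $L^2$, so they also converge in mean, and the image of that zero is $x^*$. The contraction principle gives \ref{L1}, with $I(x)=\inf\{\mathcal J(W):x_W=x\}$.

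By Lemma \ref{lem:gram}, for each $L$ there is $M$ such that, outside an $L$-rare event, the eigenvalues of $W_n$ lie in $[1/M,M]$. For such matrices $W$, the functions $x_W$ are equicontinuous and uniformly bounded on compact sets. This gives \ref{L2}. They also tend uniformly to $-\infty$ as $\theta$ leaves compact sets. Choose a compact $C_0$ which meets every cell of positive mass in positive mass, and then a compact $C\supset C_0$ with $\sup_{C^c}x_W\le\inf_{C_0}x_W$ for all such $W$. For each such cell $A$ we get $\Pi_n(A\setminus C)\le\Pi_n(A\cap C)/\pi(A\cap C_0)$, which gives \ref{L3}.

We turn to \ref{R}, and may assume $K<\infty$. Let $\eta$ be the vector of free regression coefficients, which is $(\rho,b)$ or $b$, and let $\tilde z_t$ be the corresponding regressors. Define $N(W,\eta)$, linear in $W$, by
\[
N(W_n,\eta)=\frac1n\sum_{t\le n}\tilde z_t(X_t-\eta'\tilde z_t).
\]
For positive definite $W$, the function $x_W$ has a unique maximizer, whose regression part is the root of $N(W,\cdot)$.

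By \eqref{eq:K}, there is $W$ with $\mathcal J(W)=K$ and $g_B(x_W)=0$. Its root $\hat\eta$ lies in the closure of a cell $\Theta(\bd)$ with $\bd\ne\bd^t$, where we identify cells with their projections on $\eta$. Choose interior points $\eta_l\to\hat\eta$ of that cell. It suffices to find $W_l$ with $N(W_l,\eta_l)=0$ and $\limsup\mathcal J(W_l)\le K$, since then $g_{\Theta(\bd)^c}(x_{W_l})>0$.

We claim that $0$ is an interior point of the convex set $\{N(W',\hat\eta):\mathcal J(W')<\infty\}$. If it is not, some $k\ne0$ has $k'N(W',\hat\eta)\le0$ whenever $\mathcal J(W')<\infty$. The events $E_n=\{k'N(W_n,\hat\eta)\ge1\}$ are then $L$-rare for every $L$. Let $k_0$ and $k_1$ be the components of $k$ belonging to $X_{t-1}$ and $z_t$, with $k_0=0$ if $\rho$ is fixed. We shift $\bX_n$ by a deterministic vector $\psi$.
\begin{itemize}
\item If $k_0\ne0$, take $\psi_{n-1}=\sqrt n/k_0$, $\psi_n=M\sqrt n$, and $\psi_t=0$ otherwise. This adds $M-\hat\rho/k_0+o_P(1)$ to $k'N(W_n,\hat\eta)$.
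\item If $k_0=0$, take $\psi_t=Mk_1'z_t$. By \ref{C}, this adds $Mk_1'\Sigma k_1+o(1)$.
\end{itemize}
For large $M$, the shifted law $P'$ therefore has $P'(E_n)\to1$. Its KL divergence from $P$ is $O(|\psi|^2)=O(n)$. The inequality $P'(E_n)\log\{1/P(E_n)\}\le KL(P'\|P)+\log2$ gives $P(E_n)\ge e^{-O(n)}$. This contradiction proves the claim.

So there are a polytope $\mathcal P\subset\{\mathcal J<\infty\}$ and $\delta>0$ such that $N(\mathcal P,\eta)$ contains the ball of radius $\delta$ about $0$ for all $\eta$ near $\hat\eta$. Put $t_l=|N(W,\eta_l)|/\delta$, which tends to $0$. For large $l$ we can choose $W_l'\in\mathcal P$ so that $W_l=(1-t_l)W+t_lW_l'$ satisfies $N(W_l,\eta_l)=0$. By convexity, $\mathcal J(W_l)\le K+t_l\max_{\mathcal P}\mathcal J\to K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ar}]
Taking $\lambda-\lambda_0=(0,0,\alpha,0)$ in \eqref{eq:Psi} gives
\[
\Psi_y(\lambda)-\Psi_y(\lambda_0)=\alpha'\Sigma b_0+\frac{\sigma_0^2\,\alpha'\Sigma\alpha}{2(1-\rho_0^2)},
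\]
whatever the value of $y$. Write $\|u\|^2=u'\Sigma u/(2\sigma^2)$. Then $\hat b=\Sigma^{-1}n^{-1}\sum_tz_tX_t$ has rate function $\|\hat b-b_0\|^2/\kappa$. In this model $x_W$ depends only on $\hat b$, and $\sup x_W-x_W(b)=\|b-\hat b\|^2$. So $J(b)=\|b-b_0\|^2$, and \eqref{eq:primal} gives
\[
J_s(b)=\min_{\hat b}\Big\{\frac{\|\hat b-b_0\|^2}{s\kappa}+\|b-\hat b\|^2\Big\}=\frac{J(b)}{1+s\kappa}.
\]
Hence $K=J(B)/\kappa$. As $J(B)=\min(H_{\min},\tilde H_{\min})$, the expected rates follow from Corollary \ref{cor:exp}. Finally, $J/(1+s\kappa)-\gamma(1-s)/s$ is maximized over $(0,1]$ at $s=\sqrt\gamma/(\sqrt{\kappa J}-\kappa\sqrt\gamma)$ if $\gamma\le\kappa J/(1+\kappa)^2$, and at $s=1$ otherwise. The maximum is continuous and non-decreasing in $J$, which gives the formula for $J^{[\gamma]}(A)$.
\end{proof}

\end{document}
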